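\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hp}{\hat p}
\newcommand{\tp}{\tilde p}
\newcommand{\pt}[1]{\mathbf{e}_{#1}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\setk}{\triangle_k}
\newcommand{\setsp}{\triangle_{k,s}}
\newcommand{\tn}[1]{\lVert #1\rVert_{(s)}}
\newcommand{\SC}{\mathrm{SC}}

\title{Sparse Distribution Estimation Under Local Privacy:\\
A Short Proof of the Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Acharya, Kairouz, Liu, and Sun showed that learning an $s$-sparse distribution
on $k$ symbols to total variation distance $\alpha$ under $\eps$-local
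differential privacy (LDP), with $\eps=O(1)$, takes
$\Theta(s^2\log(k/s)/(\alpha^2\eps^2))$ users. We give a short proof whose only
tools are Hoeffding's lemma and the inequalities of Jensen, Markov, and
Cauchy--Schwarz. For the upper bound, we control the error of thresholding by
the $s$ largest coordinates of the noise. For the lower bound, we move a single
atom of the distribution and change measure. The protocol is private-coin, sends
one bit per user, and runs in nearly linear time, even with fewer users than
symbols. The lower bound also holds under sequential interaction.
\end{abstract}

\section{Introduction}

Local privacy makes distribution estimation expensive: the number of users
needed grows quadratically with the size of the domain. When only a few symbols
carry any mass, one would like to pay for those symbols alone, without knowing
which they are. The main theorem of Acharya, Kairouz, Liu, and Sun~\cite{AKLS}
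says that this is nearly possible, and that not knowing the $s$ relevant symbols
out of $k$ costs exactly a factor of order $\log(k/s)$. Most of the work in
their proof goes into this factor. We show that in both directions it comes from
a short, direct calculation.

\subsection{Notations and problem set-up}

We write $\setk$ for the set of distributions on $[k]=\{1,\dots,k\}$, and
$\setsp$ for those with at most $s$ nonzero entries. As in~\cite{AKLS}, we
assume $s\le k/100$. Logarithms are natural, $a_+=\max\{a,0\}$, and $\pt{x}$ is
the point mass at $x$. Since two distributions have the same total mass, their
total variation distance has two one-sided expressions,
\begin{equation}\label{eq:tv}
  \dtv(p,q)=\sum_x (p(x)-q(x))_+=\sum_x (q(x)-p(x))_+ .
\end{equation}
For a vector $v$, let $\tn{v}:=\max_{|T|\le s}\sum_{x\in T}|v(x)|$ be the sum of
its $s$ largest absolute values. This is a norm, and it is invariant under
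permutations of the coordinates.

\medskip\noindent\textbf{Local differential privacy.}
A channel $W$ from $[k]$ to a countable set of messages is $\eps$-LDP if
$W(y\mid x)\le e^\eps\,W(y\mid x')$ for all $x,x',y$. When the input has law
$p$, the output has law $p^W(y)=\sum_x p(x)W(y\mid x)$.

\medskip\noindent\textbf{Protocols.}
There are $n$ users, holding independent samples $X_1,\dots,X_n$ from $p$. User
$i$ passes $X_i$ through an $\eps$-LDP channel $W_i$ and sends the output $Y_i$
to a server. In a \emph{public-coin} protocol the channels may depend on a
shared random seed $U$, independent of the samples. In a \emph{private-coin}
protocol they may not. The server computes an estimate $\hp\in\setk$ from the
\emph{transcript} $(U,Y_1,\dots,Y_n)$.

\medskip\noindent\textbf{Sparse distribution estimation.}
A protocol is \emph{$\alpha$-accurate} if $\Pr(\dtv(\hp,p)\le\alpha)\ge0.9$ for
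every $p\in\setsp$. The sample complexity $\SC(\alpha,\setsp,\eps)$ is the least
$n$ for which such a protocol exists.

\subsection{Previous results and our contribution}

Without sparsity, and for $\eps=O(1)$, the sample complexity is
$\Theta(k^2/(\alpha^2\eps^2))$~\cite{DJW,KBR,YB,AS}. We reprove the sparse
counterpart.

\begin{theorem}[{\cite[Theorem 1]{AKLS}}]\label{thm:main}
Fix $\alpha_0<1$. For $\eps=O(1)$, $0<\alpha\le\alpha_0$, $s\ge2$, and
$k\ge 7/(1-\alpha_0)^4$,
\[
  \SC(\alpha,\setsp,\eps)
  =\Theta\left(\frac{s^2\max\{\log(k/s),1\}}{\alpha^2\eps^2}\right).
\]
The upper bound holds for all $1\le s\le k$ and $\alpha\in(0,1)$. It is attained
by a private-coin protocol with one-bit messages and running time
$O((n+k)\log k)$.
\end{theorem}

For $\alpha_0=1/2$ the condition on $k$ is automatic. The statement
in~\cite{AKLS} does not list these side conditions, but they only exclude
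degenerate cases, and without them the lower bound is false. If $s=1$, an
estimate with error $1/3$ identifies $p$ exactly, so the sample complexity stays
bounded as $\alpha\to0$. If $\alpha\ge1-1/k$, the server can output the uniform
distribution without any samples. The construction in~\cite{AKLS} itself needs
$\alpha\le1/8$ and has at least two atoms.

The original upper bound is proved with a covering net for sparse vectors, a
sub-Gaussian bound in every direction of the net, and a separate $\ell_2$ bound
for the remainder. It also calls an algorithm for projecting onto the nonconvex
set $\setsp$. We replace all this with a two-case comparison
(Lemma~\ref{lem:threshold}) and an application of Jensen's inequality
(Lemma~\ref{lem:top}). Only the marginal laws of the noise coordinates enter.

The original lower bound combines chi-squared contraction for mutual
information, a covariance calculation for random subsets, a distance-based Fano
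inequality, and an estimate of the size of Hamming balls. We use none of these.
We compare two distributions that differ by moving one atom, and apply
Cauchy--Schwarz to the mass that the estimate gives to that atom.

The shorter argument also proves more. The protocol works when $n<k$, which the
one-bit algorithm of~\cite{AKLS} does not cover (see~\cite{Xiong}). It can be
run without knowing $s$, which answers a question in~\cite[Section 4]{AKLS}.
Finally, the lower bound allows \emph{sequential interaction}, where $W_i$ may
depend on $Y_1,\dots,Y_{i-1}$ as well as on $U$. We do not revisit the separate
bounds of~\cite{AKLS} for $\ell$-bit channels.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:related} describes earlier work and the ideas we borrow.
Section~\ref{sec:ldp} contains the whole proof of Theorem~\ref{thm:main}.
Appendix~\ref{app:adaptive} treats unknown sparsity.

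\subsection{Related work}\label{sec:related}

The only other proof of the one-bit upper bound that we know is by Xiong et
al.~\cite{Xiong}. They observed that the algorithm of~\cite{AKLS} needs more
than $k$ users, and removed this requirement by compressive sensing. Their proof
invokes the restricted isometry property of random sign matrices and a
polynomial-time sparse recovery theorem, neither of which is needed here. For
the lower bound they refer to~\cite{AKLS}.

Our messages are those of the one-bit Hadamard Response of Acharya and
Sun~\cite{AS}. Assigning random Hadamard rows to users is familiar from
public-coin heavy hitter protocols~\cite{BNST}. The fixed list of rows that we
use is a variant of a small-bias set~\cite{NN}.

Our decoder is Euclidean projection onto the simplex, written in its well-known
thresholding form~\cite{WC}. It was used under LDP in~\cite{KBR,AS}, and it is
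known that simplex constraints adapt to sparsity~\cite{LRS}. The closest
relatives of Lemma~\ref{lem:threshold} are in quantum state
tomography~\cite{XK,GKKT}. Specialized to diagonal matrices, those analyses
bound the error by $O(s)$ times the $\ell_\infty$ norm of the noise, which leads
to $\log k$ in place of $\log(k/s)$. Lemma~\ref{lem:top} is a standard extension
of the sub-Gaussian maximal inequality; Jensen's inequality is applied to the
$s$ largest coordinates in a similar way in~\cite{BLT}.

In the lower bound, the pointwise estimate~\eqref{eq:pointwise} goes back to
Duchi, Jordan, and Wainwright~\cite{DJW}. Changing measure by Cauchy--Schwarz is
classical (see, e.g.,~\cite{BL}), as is perturbing one coordinate at a time,
which is the idea of Assouad's method. Bassily and Smith~\cite{BS} hide a single
item to prove an $\ell_\infty$ lower bound. Our hard distributions are those
of~\cite{AKLS}, except that the light atoms are drawn with replacement.

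\section{Sparse estimation under LDP constraints}\label{sec:ldp}

Section~\ref{sec:upper} analyzes Algorithm~\ref{alg:main}, and
Section~\ref{sec:lower} shows that it is optimal up to a constant factor.

Let $K=2^m$ be the power of two with $k<K\le2k$. Identify $[k]$ with a subset of
$G=\{0,1\}^m$, and extend $p$ to $G$ by zeros. The Hadamard matrix
$H(a,x)=(-1)^{a\cdot x}$ satisfies $H(a,x)H(a,u)=H(a,x\oplus u)$. Set
\[
  \gamma:=\frac{e^\eps-1}{e^\eps+1},\qquad
  R:=s\sqrt{\frac{2\log(2K/s)}{n}} .
\]
The algorithm uses a fixed list of rows $a_1,\dots,a_n\in G$ such that
\begin{equation}\label{eq:rows}
  \tn{b}\le2R,\qquad\text{where}\quad
  b(z):=\frac1n\sum_{i=1}^n H(a_i,z)-\mathbf 1\{z=0\},\quad z\in G .
\end{equation}
This condition does not involve $p$. We will see that at least half of all lists
satisfy it.

\begin{algorithm}[h]
\caption{One-bit Hadamard Response with thresholding}\label{alg:main}
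\begin{enumerate}
\item User $i$ sends $Y_i=H(a_i,X_i)$ with probability $e^\eps/(e^\eps+1)$, and
$Y_i=-H(a_i,X_i)$ otherwise.
\item The server computes
$\displaystyle \tp(x)=\frac1{\gamma n}\sum_{i=1}^n Y_i\,H(a_i,x)$ for $x\in G$.
\item The server outputs $\hp(x)=(\tp(x)-\tau)_+$ for $x\in[k]$, where
$\tau\in\RR$ is chosen so that these $k$ numbers sum to one.
\end{enumerate}
\end{algorithm}

\subsection{Upper bound under LDP constraints}\label{sec:upper}

Each user applies a fixed one-bit $\eps$-LDP channel, so the protocol is
private-coin. Step~2 amounts to adding up the bits received for each row and
taking one fast Walsh--Hadamard transform. In Step~3, $\tau$ exists by
continuity and is found by sorting. The total time is $O((n+k)\log k)$.

The error analysis rests on two lemmas.

\begin{lemma}\label{lem:threshold}
Let $p\in\setsp$, $\xi\in\RR^k$, and $\tau\in\RR$. If
$\hp(x)=(p(x)+\xi(x)-\tau)_+$ defines a distribution, then
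$\dtv(\hp,p)\le2\tn{\xi}$.
\end{lemma}

\begin{lemma}\label{lem:top}
Let $V\in\RR^K$ be a random vector, each coordinate of which is an average of
$n$ independent $[-1,1]$-valued variables. Then $\EE\tn{V-\EE V}\le R$, whatever
the dependence between the coordinates.
\end{lemma}

We apply Lemma~\ref{lem:top} first to choose the rows. If the $a_i$ are
independent and uniform on $G$, then $\EE H(a_i,z)=\mathbf 1\{z=0\}$, and so
$\EE\tn{b}\le R$. By Markov's inequality, at least half of all lists
satisfy~\eqref{eq:rows}. Fix one. (Testing a list takes one transform and one
sort, so finding a good list is a one-time computation of expected cost
$O((n+k)\log k)$.)

Since $\EE[Y_i\mid X_i]=\gamma H(a_i,X_i)$, we have
\[
  \EE\tp(x)=\sum_u p(u)\,\frac1n\sum_{i=1}^n H(a_i,x\oplus u)
  =p(x)+\sum_u p(u)\,b(x\oplus u).
\]
The bias is thus a convex combination of permuted copies of $b$, and
$\tn{\EE\tp-p}\le\tn{b}\le2R$. Now use Lemma~\ref{lem:threshold} with $\xi$ the
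restriction of $\tp-p$ to $[k]$, and Lemma~\ref{lem:top} with $V=\gamma\tp$:
\begin{equation}\label{eq:risk}
  \EE\,\dtv(\hp,p)\le2\,\EE\tn{\tp-p}
  \le\frac{2R}{\gamma}+2\tn{b}\le\frac{6R}{\gamma}.
\end{equation}
By Markov's inequality, the protocol is $\alpha$-accurate as soon as
\[
  n\ge\frac{7200\,s^2\log(4k/s)}{\alpha^2\gamma^2}.
\]
For $\eps=O(1)$ we have $\gamma=\Theta(\eps)$, so this is the upper bound of
Theorem~\ref{thm:main}. It remains to prove the lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
Let $t$ be the $s$th largest of the numbers $|\xi(x)|$, so that
$st\le\tn{\xi}$. We use one of the two expressions in~\eqref{eq:tv} in each
case.

If $\tau\ge t$, then $\hp(x)-p(x)\le(|\xi(x)|-t)_+$. The right side is at most
$|\xi(x)|$, and it is nonzero for fewer than $s$ symbols. Hence
$\dtv(\hp,p)\le\tn{\xi}$.

If $\tau<t$, then $p(x)-\hp(x)\le|\xi(x)|+t$. The left side can be positive only
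on the support of $p$. Hence $\dtv(\hp,p)\le\tn{\xi}+st\le2\tn{\xi}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:top}]
Hoeffding's lemma~\cite{Hoeffding} states that
$\EE e^{\lambda(B-\EE B)}\le e^{\lambda^2/2}$ for every $[-1,1]$-valued $B$ and
real $\lambda$. So $\xi=V-\EE V$ satisfies
$\EE e^{\lambda|\xi(x)|}\le2e^{\lambda^2/(2n)}$ for every $x$. Since
$\tn{\xi}/s$ is an average of $s$ of the numbers $|\xi(x)|$, Jensen's inequality
gives, for $\lambda>0$,
\[
  e^{\lambda\,\EE\tn{\xi}/s}
  \le\EE\,e^{\lambda\tn{\xi}/s}
  \le\frac1s\sum_x\EE\,e^{\lambda|\xi(x)|}
  \le\frac{2K}{s}\,e^{\lambda^2/(2n)} .
\]
Take logarithms and set $\lambda=\sqrt{2n\log(2K/s)}$.
\end{proof}

\subsection{Lower bound under LDP constraints}\label{sec:lower}

Fix an $\alpha$-accurate protocol, possibly public-coin and sequentially
interactive. Let $r$ be an integer with $1\le r<s$, let $\beta\in(\alpha,1]$,
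and put $\delta=\beta/r$. The main case is $r=s-1$ and $\beta=2\alpha$. Draw
$Z_1,\dots,Z_r$ independently and uniformly from $[k-1]$, and define
\[
  p_Z:=(1-\beta)\,\pt{k}+\delta\sum_{j=1}^r\pt{Z_j},
  \qquad
  q_Z:=p_Z+\delta\,(\pt{k}-\pt{Z_1}).
\]
Thus $p_Z\in\setsp$, and $q_Z$ is obtained by moving the first light atom to the
symbol $k$. In particular, $q_Z$ does not depend on $Z_1$. We measure how much
of an atom at $x\in[k-1]$ the estimate has found by
\[
  f(x):=\min\{\hp(x),\delta\}\cdot\mathbf 1\{\hp(k)\ge1-2\beta\}.
\]
Write $\EE_P$ for the expectation over $Z$ and the transcript when the samples
come from $p_Z$, and $\EE_Q$ when they come from $q_Z$. The first lemma says
that the protocol finds the atom when it is there, and cannot guess its location
when it is not. The second says that privacy makes the two situations hard to
tell apart.

\begin{lemma}\label{lem:atom}
We have $\EE_P[f(Z_1)]\ge0.9\,\delta\,(1-\alpha/\beta)$ and
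$\EE_Q[f(Z_1)^2]\le2r\delta^2/(k-1)$.
\end{lemma}

\begin{lemma}\label{lem:change}
Let $p,q\in\setk$ satisfy $p-q=\delta(\pt{u}-\pt{v})$, and let
$\eta=\delta(e^\eps-1)$. Every bounded function $g$ of the transcript satisfies
$(\EE_p[g])^2\le e^{n\eta^2}\,\EE_q[g^2]$, where the subscript is the law of the
samples.
\end{lemma}

Apply Lemma~\ref{lem:change} to $p_Z$, $q_Z$, and $g=f(Z_1)$ for each value of
$Z$. Averaging over $Z$ and using Jensen's inequality gives
$(\EE_P[f(Z_1)])^2\le e^{n\eta^2}\,\EE_Q[f(Z_1)^2]$. By Lemma~\ref{lem:atom} and
$k\ge100$,
\begin{equation}\label{eq:key}
  e^{n\eta^2}\ge0.81\Bigl(1-\frac\alpha\beta\Bigr)^2\,\frac{k-1}{2r}
  \ge0.4\Bigl(1-\frac\alpha\beta\Bigr)^2\,\frac kr .
\end{equation}

For $\alpha\le1/2$, take $r=s-1$ and $\beta=2\alpha$. The right side
of~\eqref{eq:key} is at least $k/(10s)\ge\sqrt{k/s}$, and
$\eta\le4\alpha(e^\eps-1)/s$. Therefore
\[
  n\ge\frac{s^2\log(k/s)}{32\,\alpha^2(e^\eps-1)^2}.
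\]
For $1/2<\alpha\le\alpha_0$, put $c=1-\alpha$, and take $\beta=1$ and
$r=\lceil c^2s\rceil<s$. Since $r\le\max\{1,2c^2s\}$ and $k\ge7/c^4$, the right
side of~\eqref{eq:key} is at least $\min\{0.4c^2k,\,k/(5s)\}\ge\sqrt{k/s}$.
Therefore $n\ge c^4s^2\log(k/s)/(2(e^\eps-1)^2)$.

As $e^\eps-1=O(\eps)$ for $\eps=O(1)$, both cases give the lower bound of
Theorem~\ref{thm:main}. We finish by proving the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:atom}]
With samples from $p_Z$, the event $\dtv(\hp,p_Z)\le\alpha$ has probability at
least $0.9$. On this event $\hp(k)\ge1-\beta-\alpha\ge1-2\beta$. A symbol $x$
that occurs $N$ times among the $Z_j$ then contributes
$N\min\{\hp(x),\delta\}\ge\min\{\hp(x),N\delta\}$ to $\sum_j f(Z_j)$, so
\[
  \sum_{j=1}^r f(Z_j)\ge\sum_{x<k}\min\{\hp(x),p_Z(x)\}
  =\beta-\sum_{x<k}(p_Z(x)-\hp(x))_+\ge\beta-\alpha .
\]
The $r$ terms on the left are always nonnegative, and they have equal
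expectations because $p_Z$ is symmetric in $Z_1,\dots,Z_r$. Hence
$\EE_P[f(Z_1)]\ge0.9(\beta-\alpha)/r$, which is the first bound.

By its definition, $f$ always satisfies $0\le f\le\delta$ and
$\sum_{x<k}f(x)\le2\beta$. So $\sum_{x<k}f(x)^2\le2\beta\delta=2r\delta^2$. With
samples from $q_Z$, the symbol $Z_1$ is uniform on $[k-1]$ and independent of
the transcript, and hence of $f$. This gives the second bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
For every $\eps$-LDP channel $W$ and message $y$,
\begin{equation}\label{eq:pointwise}
  |p^W(y)-q^W(y)|=\delta\,|W(y\mid u)-W(y\mid v)|
  \le\eta\min_x W(y\mid x)\le\eta\,q^W(y).
\end{equation}
The likelihood ratio of the transcript is $L=L_1\cdots L_n$, where
$L_i=p^{W_i}(Y_i)/q^{W_i}(Y_i)$. Under $q$, and given $U,Y_1,\dots,Y_{i-1}$, the
factor $L_i$ has mean $1$ and by~\eqref{eq:pointwise} lies within $\eta$ of $1$.
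Its conditional second moment is therefore at most $1+\eta^2$, and so
$\EE_q[L^2]\le(1+\eta^2)^n\le e^{n\eta^2}$. By Cauchy--Schwarz,
$(\EE_p[g])^2=(\EE_q[Lg])^2\le e^{n\eta^2}\,\EE_q[g^2]$.
\end{proof}

\appendix
\section{Estimation without knowing the sparsity}\label{app:adaptive}

Algorithm~\ref{alg:main} depends on $s$ only through the choice of rows. One
choice gives expected error $O(R/\gamma)$ for all $s$ simultaneously.

If $n\ge K$, discard fewer than half of the users so that $K$ divides $n$, and
use every row equally often. Then $b=0$, so~\eqref{eq:rows} holds for every $s$.
This is the one-bit Hadamard Response followed by ordinary projection onto
$\setk$. For that estimator, \cite[Section 4]{AKLS} states a bound with $\log k$
and asks whether the loss against $\log(k/s)$ is necessary.
By~\eqref{eq:risk}, it is not.

If $n<K$, choose rows that satisfy~\eqref{eq:rows} for $s=1$. For $s^2\le K$ we
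have $\log(2K)\le2\log(2K/s)$, and hence
\[
  \tn{b}\le s\lVert b\rVert_\infty\le2s\sqrt{2\log(2K)/n}\le2\sqrt2\,R .
\]
So~\eqref{eq:risk} holds with $8$ in place of $6$. For $s^2>K$ we have $R>1$,
and the bound is trivial.

\end{document}
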